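# Private Convex Optimization without a Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism is known to have dimension-free Gaussian privacy when its objective is strongly convex in some norm and one record changes the objective by a Lipschitz function. We ask what its privacy depends on when no norm is given. For arbitrary convex objectives, we show that its concentrated privacy parameter, in the worst case over temperatures and logconcave base measures, is determined exactly by the sensitivity of the *square root* of the excess loss under linear tilts. At a fixed temperature, we show that it is approximately private if and only if neighboring objectives share a near-minimizer under every tilt, up to factors depending only on the privacy parameters.

As an application, the rate $G\sqrt{\Theta d\log(1/\delta)}/(n\epsilon)$ of Gopi, Lee, Liu, Shen and Tian holds with $d$ counting only the *published* variables. Any number of other variables may be minimized or maximized in secret, in any norm and without smoothness. Conversely, when all variables are published, their bound is optimal among concentrated-private exponential mechanisms on the unit ball of every norm.

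## 1 Introduction

The exponential mechanism [MT07] minimizes a data-dependent function $F$ by sampling from the density $\propto\exp(-kF)$. Its classical analysis bounds how far one record can move the values of $F$. For convex empirical risk minimization (ERM) with $n$ records in dimension $d$, this gives error of order $d/n$ [BST14]. Adding a strongly convex regularizer lowers the error to order $\sqrt d/n$ under approximate privacy. This was shown in [GLL22] for the Euclidean norm and in [GLL+23] for general norms.

The proof in [GLL+23] reduces to line segments, where the choice of norm no longer matters. The mechanism itself never refers to a norm either. This suggests a question: *which property of two convex functions makes their Gibbs measures indistinguishable?*

The question matters as soon as $F$ is not an average of losses. Suppose a curator fits a large model but publishes only $d$ of its parameters. The natural objective is the best loss attainable given those parameters. It is convex, but one record can change its gradient by a constant, so the existing analysis does not give the $\sqrt d/n$ rate.

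We answer the question in terms of optimization alone. Section 1.1 states the answer and its consequences, Section 1.2 outlines the proofs, and Section 1.3 reviews related work.

### 1.1 Our results

An *objective* is a bounded, lower semicontinuous, convex function on a compact convex set $\mathcal X\subset\mathbb R^d$. Given objectives $F,\tilde F$, a number $k>0$ and a logconcave probability measure $\nu$ on $\mathcal X$, we compare
$$dP\propto e^{-kF}d\nu,\qquad dQ\propto e^{-k\tilde F}d\nu. \tag{1}$$
The measure $\nu$ stands for whatever convex terms the two problems share, such as constraints, a prior, or the losses of other records. The guarantee of [GLL+23] is unaffected by such terms, and we ask for the same uniformity.

For $\theta\in\mathbb R^d$, define the *tilted excess loss*
$$E_\theta(x):=F(x)-\langle\theta,x\rangle-\min_{z\in\mathcal X}\big(F(z)-\langle\theta,z\rangle\big),$$
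and define $\tilde E_\theta$ from $\tilde F$ in the same way.

**Privacy without a norm.** The *root sensitivity* of the pair is
$$\sigma(F,\tilde F):=\sup_{\theta,\,x}\Big|\sqrt{E_\theta(x)}-\sqrt{\tilde E_\theta(x)}\Big|.$$

**Theorem 1.** *For any two objectives, with $D_q$ the Rényi divergence,*
$$\sup_{q>1,\ k>0,\ \nu}\ \frac{\max\{D_q(P\|Q),\,D_q(Q\|P)\}}{qk}=\sigma(F,\tilde F)^2 .$$

Thus the mechanism satisfies $k\sigma^2$-zero-concentrated differential privacy (zCDP), and the coefficient $\sigma^2$ is best possible for every pair. If both objectives are $\mu$-strongly convex and differ by a $G$-Lipschitz function, then $\sigma\le G/\sqrt{2\mu}$ (Lemma 4). This recovers the Rényi form of Theorem 2 in [GLL+23] with the same constant.

At a single temperature, a weaker quantity decides whether the mechanism is private:
$$\Delta(F,\tilde F):=\sup_\theta\ \min_x\big(E_\theta(x)+\tilde E_\theta(x)\big)\le\sigma(F,\tilde F)^2 .$$
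It is small when, under every tilt, some point is nearly optimal for both objectives.

**Theorem 2.** *Fix two objectives, $k>0$ and $\delta\in(0,1)$. Let $\ell=\lceil\log(1/\delta)\rceil$.*

1. *If $k\Delta\le1/100$, then $P$ and $Q$ are $(6\ell\sqrt{k\Delta},\delta)$-indistinguishable for every $\nu$.*
2. *If $P$ and $Q$ are $(\epsilon,\delta)$-indistinguishable for every $\nu$, then $k\Delta\le2\log\frac{1+e^\epsilon}{1-\delta}$.*

For $\epsilon=1$ and $\delta\le1/e$, the largest private $k$ therefore lies between $1/(100\ell^2\Delta)$ and $4/\Delta$, in every dimension.

**Private ERM and SCO with hidden variables.** We apply Theorem 1 to ERM and to stochastic convex optimization (SCO) in the following setting.

**Assumption 1.**

1. $\mathcal W,\mathcal Y$ are compact convex subsets of finite-dimensional normed spaces. Their product has the norm $(\|w\|^2+\|y\|^2)^{1/2}$.
2. There are continuous $1$-strongly convex functions $r_1:\mathcal W\to[0,\Theta_1]$ and $r_2:\mathcal Y\to[0,\Theta_2]$. Put $\Theta=\Theta_1+\Theta_2>0$.
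3. Each loss $f(w,y;s)$ is convex in $w$, concave in $y$, and $G$-Lipschitz in $(w,y)$.
4. The published quantity is $x=Aw$, for a fixed linear map $A$ into $\mathbb R^d$. Put $\mathcal X=A\mathcal W$.

For a dataset $\mathcal D=(s_1,\dots,s_n)$, let $f_{\mathcal D}=\frac1n\sum_if(\cdot,\cdot;s_i)$. A published point is judged by its best completion,
$$\Psi_{\mathcal D}(x):=\min_{w:\,Aw=x}\ \max_{y}\ f_{\mathcal D}(w,y).$$
Define $\Psi_{\rm pop}$ in the same way from the population loss $f_{\rm pop}=\mathbb E_sf(\cdot,\cdot;s)$. The setting of [GLL+23] is the case where $A$ is the identity and $\mathcal Y$ is a point.

**Theorem 3** (Informal, see Theorems 5 and 6). *Under Assumption 1, one sample from a logconcave density on $\mathcal X$ is $\rho$-zCDP and has expected excess $\Psi_{\mathcal D}$-loss at most*
$$G\sqrt\Theta\cdot\frac{\sqrt{8d}}{n\sqrt\rho}.$$
*If $\mathcal Y$ is a point, the same holds for $\Psi_{\rm pop}$ with an additional $4G\sqrt{\Theta/n}$.*

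The dimensions of $\mathcal W$ and $\mathcal Y$ do not appear. Table 1 gives examples.

| Geometry | Publishing all of $w$ [GLL+23] | Classical analysis applied to $\Psi_{\mathcal D}$ | This paper |
|---|---|---|---|
| $\ell_p$ on $\mathbb R^m$, $1<p\le2$ | $\sqrt{m/(p-1)}$ | $d$ | $\sqrt{d/(p-1)}$ |
| $\ell_1$ on $\mathbb R^m$ | $\sqrt{m\log m}$ | $d$ | $\sqrt{d\log m}$ |
| Schatten-$1$ on $\mathbb R^{m\times m}$ | $m\sqrt{\log m}$ | $d$ | $\sqrt{d\log m}$ |
| $\ell_2$, with $\mathcal Y$ the simplex in $\ell_1^K$ | not covered | $d$ | $\sqrt{d\log K}$ |

*Table 1. Excess empirical risk in units of $G/(n\sqrt\rho)$, up to constants, when $\mathcal W$ has diameter $1$ and $d$ linear measurements are published.*

**Is strong convexity needed?** One might hope that a different base measure improves the bound of [GLL+23] even when everything is published. It does not, whether or not the measure is logconcave. Let $B$ be the unit ball of a norm on $\mathbb R^d$. Let $\Theta^\star$ be the infimum of $\max_Br-\min_Br$ over continuous $1$-strongly convex $r$.

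**Theorem 4.** *Let $n\ge2$, $0<\rho\le1/2$ and $k>0$, and let $\nu$ be any probability measure on $B$. Suppose that, over datasets of $n$ convex $1$-Lipschitz losses on $B$, sampling from the measure $\propto e^{-kf_{\mathcal D}}d\nu$ is $\rho$-zCDP and has expected excess empirical risk at most $\alpha$. Then*
$$\alpha\ge\frac1{70}\min\Big\{1,\ \frac{\sqrt{d\,\Theta^\star}}{n\sqrt\rho}\Big\}.$$

In particular, the factor $\sqrt{\log d}$ that [GLL+23] obtain for $\ell_1$ is necessary for mechanisms of this form.

### 1.2 Our techniques

A Rényi divergence between two Gibbs measures is a linear combination of three log-partition functions. As $k\to\infty$, each becomes an optimal value after division by $k$. Our main observation is that this limit, maximized over linear tilts, bounds the divergence *at every temperature*. The reason is the Prékopa–Leindler inequality, written in terms of convex conjugates. Optimizing over the order $q$ then produces the square root in Theorem 1.

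At order $q=1/2$ the same argument bounds total variation by $\sqrt{k\Delta}$. That alone is too weak for privacy, but the bound survives conditioning on any convex set. A stopping-time argument over repeated bisections turns this into an exponential tail for the privacy loss.

For Theorem 3, we use that minimizing out a variable cannot increase root sensitivity. For Theorem 4, we show that privacy makes the log-Laplace transform of $\nu$ smooth, and that accuracy bounds the range of its conjugate.

### 1.3 Prior work

**Privacy of Gibbs measures.** Bounds from the range of $\tilde F-F$ appear in [MT07, CR21]. Bounds from Euclidean strong convexity appear in [MASN16, GLL22, GTU22], and [GLL+23] treats general norms. All of these are sufficient conditions. Under their hypotheses, [GLL22, GLL+23] compare the entire privacy curve with that of a Gaussian. Theorem 1 matches only the Gaussian's Rényi divergences, and we do not know whether root sensitivity implies the exact comparison of curves.

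**Nested problems.** The closest result to Theorem 3 is due to Lowy and Liu [LL25]. They apply the regularized exponential mechanism to Euclidean bilevel problems and get rates free of the inner dimension. Their inner and outer losses may differ, which ours may not. On the other hand, they need neighboring objectives to differ by a Lipschitz function, so their bound grows with the ratio of mixed smoothness to inner strong convexity. Their population bound contains a term $n^{-1/4}$.

Private saddle point algorithms [ZTOH22, BGM24] publish both players. In Euclidean geometry, iterated output perturbation [FKT20] can leave the adversary unperturbed, as in [ZB24] for worst-group risk. We expect that method to give the Euclidean case of Theorem 3 up to logarithmic factors.

**Tools.** Deriving concentration from Prékopa–Leindler goes back to [Mau91, BL00]. Lemma 1 is its known conjugate form; see [CK15]. Lemma 2 is a version of the John–Nirenberg and Gurov–Reshetnyak lemmas [JN61, GR76]. Theorem 4 is an analog of the universality of mirror descent [SST11].

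## 2 Preliminaries

**Optimization.** For bounded $U$ on $\mathcal X$, let $U^*(\theta)=\sup_{x\in\mathcal X}(\langle\theta,x\rangle-U(x))$. Then $E_\theta(x)=F(x)-\langle\theta,x\rangle+F^*(\theta)$. An objective equals its biconjugate on $\mathcal X$. Its restriction to any segment, or to the relative interior of any convex subset, is continuous [Roc70].

A function $h$ is $\mu$-strongly convex if
$$h(tx+(1-t)y)\le th(x)+(1-t)h(y)-\tfrac\mu2t(1-t)\|x-y\|^2\qquad\text{for }t\in[0,1].$$
If $x^\star$ minimizes such a function over a convex set, then $h(x)\ge h(x^\star)+\frac\mu2\|x-x^\star\|^2$. Hence, for any $H$-Lipschitz $g$,
$$\min(h+g)\ge h(x^\star)+g(x^\star)-\frac{H^2}{2\mu}. \tag{2}$$

**Probability.** A probability measure is logconcave if it has a logconcave density on the affine hull of its support. This class is closed under conditioning on convex sets.

**Proposition 1** (Prékopa–Leindler [Pré73]). *Let $\nu$ be logconcave on $\mathcal X$ and let $\lambda\in(0,1)$. Suppose nonnegative Borel functions satisfy $w((1-\lambda)x+\lambda y)\ge u(x)^{1-\lambda}v(y)^\lambda$ for all $x,y\in\mathcal X$. Then $\int w\,d\nu\ge(\int u\,d\nu)^{1-\lambda}(\int v\,d\nu)^\lambda$.*

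**Proposition 2** ([dKL18], Corollary 1). *If $\nu$ in (1) is uniform on $\mathcal X$, then $\mathbb E_PF\le\min F+d/k$.*

**Privacy.** For positive $q\ne1$, let $D_q(P\|Q)=\frac1{q-1}\log\int(dP/dQ)^q\,dQ$. We use the standard facts that $D_{\rm KL}\le D_q$ for $q>1$ and $\|P-Q\|_{\rm TV}^2\le D_{1/2}(P\|Q)$.

Measures $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$, and likewise with $P,Q$ exchanged. Datasets are neighbors if they differ in one record. A mechanism is $(\epsilon,\delta)$-DP if its outputs on neighbors are $(\epsilon,\delta)$-indistinguishable. It is $\rho$-zCDP if they satisfy $D_q\le\rho q$ for all $q>1$.

The parameter $\rho$ adds under composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [BS16]. So $\rho=\epsilon^2/(9\log(1/\delta))$ suffices for $(\epsilon,\delta)$-DP when $\epsilon\le\log(1/\delta)$.

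## 3 Differential privacy without a norm

We prove Theorem 1 in Section 3.1 and Theorem 2 in Section 3.2. Throughout, $Z(U):=\int e^{-kU}d\nu$.

### 3.1 Rényi divergences at zero temperature

**Lemma 1.** *Let $W$ be an objective, let $U,V$ be bounded Borel functions, and let $\lambda\in(0,1)$. If $(1-\lambda)U^*+\lambda V^*\le W^*+K$ everywhere, then*
$$(1-\lambda)\log Z(U)+\lambda\log Z(V)\le\log Z(W)+kK .$$

*Proof.* Let $z=(1-\lambda)x+\lambda y$. For every $\theta$,
$$\begin{aligned}\langle\theta,z\rangle-W^*(\theta)&\le K+(1-\lambda)\big(\langle\theta,x\rangle-U^*(\theta)\big)+\lambda\big(\langle\theta,y\rangle-V^*(\theta)\big)\\&\le K+(1-\lambda)U(x)+\lambda V(y).\end{aligned}$$
The supremum of the left side over $\theta$ is $W(z)$. Apply Proposition 1 with $u=e^{-kU}$, $v=e^{-kV}$ and $w=e^{k(K-W)}$. ∎

**Proposition 3.** *For every positive $q\neq1$, we have $\sup_{k,\nu}D_q(P\|Q)/k=\Gamma_q$, where*
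$$\Gamma_q:=\begin{cases}\sup_\theta\sup_x\big(\tilde E_\theta(x)-\frac q{q-1}E_\theta(x)\big)&\text{if }q>1,\\[3pt] \sup_\theta\min_x\big(\tilde E_\theta(x)+\frac q{1-q}E_\theta(x)\big)&\text{if }q<1.\end{cases}$$

*Proof.* Let $F_q=qF+(1-q)\tilde F$. By definition,
$$D_q(P\|Q)=\frac{\log Z(F_q)-q\log Z(F)-(1-q)\log Z(\tilde F)}{q-1}. \tag{3}$$
We also have
$$\langle\theta,x\rangle-F_q(x)=qF^*(\theta)+(1-q)\tilde F^*(\theta)-qE_\theta(x)-(1-q)\tilde E_\theta(x).$$
Taking the supremum over $x$ shows, in both cases, that
$$\Gamma_q=\sup_\theta\frac{F_q^*(\theta)-qF^*(\theta)-(1-q)\tilde F^*(\theta)}{q-1}. \tag{4}$$

If $q>1$, then (4) gives $\frac{q-1}q\tilde F^*+\frac1qF_q^*\le F^*+\frac{q-1}q\Gamma_q$, so Lemma 1 applies with $W=F$. It does not matter that $F_q$ may be nonconvex. If $q<1$, then (4) gives $qF^*+(1-q)\tilde F^*\le F_q^*+(1-q)\Gamma_q$, so Lemma 1 applies with $W=F_q$. In either case, (3) yields $D_q(P\|Q)\le k\Gamma_q$.

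Conversely, fix $\theta$ and take $d\nu\propto e^{k\langle\theta,x\rangle}dx$ on $\mathcal X$, where $dx$ is Lebesgue measure on its affine hull. The normalizing constant cancels in (3). Each $U\in\{F,\tilde F,F_q\}$ is continuous on the relative interior of $\mathcal X$ and along segments. So the essential supremum of $\langle\theta,\cdot\rangle-U$ equals its supremum, and
$$\frac1k\log\int_{\mathcal X}e^{k(\langle\theta,x\rangle-U(x))}dx\to U^*(\theta)\qquad\text{as }k\to\infty .$$
Hence $D_q(P\|Q)/k$ tends to the quotient in (4). ∎

*Proof of Theorem 1.* For $a,c\ge0$,
$$\inf_{q>1}\Big(\frac q{q-1}\,a+qc^2\Big)=(\sqrt a+c)^2 .$$
So $\Gamma_q\le qc^2$ holds for all $q>1$ if and only if $\sqrt{\tilde E_\theta(x)}\le\sqrt{E_\theta(x)}+c$ for all $\theta,x$. Combine this with Proposition 3, and repeat with $F,\tilde F$ exchanged. ∎

### 3.2 Approximate differential privacy

**Lemma 2.** *Let $P,Q$ be as in (1) and let $0<\eta\le1/10$. Suppose $\|P(\cdot|C)-Q(\cdot|C)\|_{\rm TV}\le\eta$ for every convex Borel set $C$ with $P(C)>0$. Then for every integer $j\ge1$,*
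$$P\Big(\log\frac{dP}{dQ}>6\eta j\Big)\le e^{-j}.$$

*Proof.* Work in the affine hull of the support of $\nu$. We may assume that its dimension $d'$ is positive. Fix $N$. Starting from the support, repeatedly cut every cell into two halves of equal $P$-mass. Cut orthogonally to the first axis for $N$ rounds, then to the second axis for $N$ rounds, and so on through all $d'$ axes. This gives a finite binary tree of convex cells.

Put $M(C)=Q(C)/P(C)$. If $C'$ is a child of $C$, then
$$M(C')/M(C)=2Q(C'|C)\ge1-2\eta .$$
Call a descendant $C'$ of $C$ a *drop* of $C$ if it is maximal under inclusion subject to $M(C')\le(1-e\eta)M(C)$. The union $S$ of the drops of $C$ satisfies
$$e\eta\,P(S|C)\le P(S|C)-Q(S|C)\le\eta,$$
so $P(S|C)\le1/e$. By maximality, each drop also satisfies
$$M(C')\ge(1-2\eta)(1-e\eta)M(C)\ge e^{-6\eta}M(C).$$
The last inequality holds at $\eta=0$ and $\eta=1/10$, and hence between them by concavity of the logarithm.

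Let generation $0$ be the root, and let generation $i+1$ consist of the drops of the cells in generation $i$. Generation $j$ has total $P$-mass at most $e^{-j}$. Consider a leaf outside generation $j$, and let $i<j$ be the last generation containing it. On this leaf,
$$M\ge(1-e\eta)e^{-6\eta i}\ge e^{-6\eta j}.$$

It remains to let $N\to\infty$. Each phase splits a cell into $2^N$ slabs of equal mass, and at most $\mathrm{diam}(\mathcal X)/\xi$ of these are wider than $\xi$. So the diameter of the leaf containing $x\sim P$ tends to zero in probability. The value of $M$ on a leaf is the $P$-average of $dQ/dP$ there, and $dQ/dP$ is continuous $P$-almost everywhere on the support. Thus this value tends to $\frac{dQ}{dP}(x)$ in probability, and the claim follows. ∎

*Proof of Theorem 2.* (1) Conditioning on a convex set $C$ replaces $\nu$ by the logconcave measure $\nu(\cdot|C)$. Since $\Gamma_{1/2}=\Delta$, Proposition 3 gives
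$$\|P(\cdot|C)-Q(\cdot|C)\|_{\rm TV}\le\sqrt{k\Delta}.$$
If $\Delta=0$, then $P=Q$. Otherwise apply Lemma 2 with $\eta=\sqrt{k\Delta}$ and $j=\ell$, and again with $P,Q$ exchanged.

(2) Fix $\theta$ with $\Delta_\theta:=\min_x(E_\theta+\tilde E_\theta)>0$. Choose $x_0,x_1$ with $E_\theta(x_0)=\tilde E_\theta(x_1)=0$, and put $x_t=(1-t)x_0+tx_1$. By continuity, there is $\tau\in(0,1)$ with
$$h:=E_\theta(x_\tau)=\tilde E_\theta(x_\tau)\ge\Delta_\theta/2 .$$
Let $\nu$ have density $\propto e^{k\langle\theta,x\rangle}$ on this segment. Under $P$, the parameter $t$ then has density $\propto e^{-kE_\theta(x_t)}$.

By convexity, $E_\theta(x_t)\le ht/\tau$ for $t\le\tau$, and the reverse holds for $t\ge\tau$. Therefore
$$\frac{P(t>\tau)}{P(t\le\tau)}\le\frac{e^{-kh}}{1-e^{-kh}},$$
which gives $P(t\le\tau)\ge1-e^{-kh}$. Symmetrically, $Q(t\le\tau)\le e^{-kh}$. Indistinguishability now implies $e^{kh}\le(1+e^\epsilon)/(1-\delta)$. Take the supremum over $\theta$. ∎

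Theorem 2 converts algorithmic stability [BE02] into privacy. If $x_\theta,\tilde x_\theta$ minimize the two tilted objectives, then evaluating $E_\theta+\tilde E_\theta$ at these two points and averaging gives
$$2\Delta\le\sup_\theta\big(\tilde E_\theta(x_\theta)+E_\theta(\tilde x_\theta)\big)=\sup_\theta\big((\tilde F-F)(x_\theta)-(\tilde F-F)(\tilde x_\theta)\big). \tag{5}$$

**Corollary 1.** *Let $F_{\mathcal D}=\frac1n\sum_if(\cdot;s_i)+R$ be an objective for every $\mathcal D$. Suppose that, under every linear tilt, the minimizers on neighboring datasets have losses within $\gamma$ of each other on every record. For $\epsilon\le1$, sampling from the density $\propto e^{-kF_{\mathcal D}}$ with $k=n\epsilon^2/(100\gamma\ell^2)$ is $(\epsilon,\delta)$-DP. Its expected excess $F_{\mathcal D}$-loss is at most $100\,d\gamma\ell^2/(n\epsilon^2)$.*

*Proof.* By (5), $\Delta\le\gamma/n$. Apply Theorem 2 and Proposition 2. ∎

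The linear dependence on $\log(1/\delta)$ in Theorem 2 is necessary. Take $k=1$, $F=-\log x$ and $\tilde F=-(1+\eta)\log x$ on $[\xi,1]$, with $\nu$ uniform. Here $\tilde x_\theta\le(1+\eta)x_\theta$, so (5) gives $\Delta\le\eta^2/2$. As $\xi\to0$, we have $P(x\le t)\to t^2$ and $Q(x\le t)\to t^{2+\eta}$. Choosing $t^2=2\delta$ forces $\epsilon\ge\frac\eta2\log\frac1{2\delta}-\log2$ in the limit.

## 4 Private ERM and SCO with hidden variables

Under Assumption 1, our mechanism samples $x\in\mathcal X$ from the density $\propto\exp(-k\Phi_{\mathcal D})$, where
$$\Phi_{\mathcal D}(x):=\min_{w:\,Aw=x}\ \max_y\ \big(f_{\mathcal D}(w,y)+\mu r_1(w)-\mu r_2(y)\big). \tag{6}$$

The analysis of [GLL+23] does not suffice here. Let $w=(x,u)\in[-1,1]^2$ with $u$ hidden, let $r_1=\frac12\|w\|_2^2$, and let $f(w;s)=2|x-u/n|+su$. Compare the all-zero dataset with one in which a single record equals $1$. Near $x=0$, the best completion is $u=nx$ for both, so the two objectives differ by exactly $x$. Their difference has slope $1$ rather than $O(1/n)$, while their modulus of strong convexity is only $\mu$.

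### 4.1 Root sensitivity of value functions

**Lemma 3** (Hidden minimization). *For an objective $F$ on $\mathcal W$, let $(AF)(x)=\min_{Aw=x}F(w)$. Then $AF$ is an objective on $A\mathcal W$, and $\sigma(AF,A\tilde F)\le\sigma(F,\tilde F)$.*

*Proof.* The function $AF$ is bounded and convex, and it is lower semicontinuous by compactness. Its excess loss at $x$ under the tilt $\theta$ is $\min_{Aw=x}E_{A^\top\theta}(w)$. The square root commutes with this minimum, and minima of uniformly close functions are equally close. ∎

**Lemma 4** (Hidden maximization). *Let $L,\tilde L$ be continuous on $\mathcal W\times\mathcal Y$, $\mu$-strongly convex in $w$, and $\mu$-strongly concave in $y$. Suppose $g=\tilde L-L$ is $H$-Lipschitz. Then $F=\max_yL$ and $\tilde F=\max_y\tilde L$ satisfy*
$$\sigma(F,\tilde F)\le c:=H/\sqrt{2\mu}.$$

*Proof.* A linear tilt preserves the hypotheses, so we take $\theta=0$ and drop it from the notation. Let $z^\star=(w^\star,y^\star)$ be a saddle point of $L$. Fix $w$, and let $z=(w,y)$, where $y$ maximizes $L(w,\cdot)$. Strong concavity and strong convexity give
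$$E(w)=\big(L(w,y)-L(w,y^\star)\big)+\big(L(w,y^\star)-L(w^\star,y^\star)\big)\ge\tfrac\mu2\|z-z^\star\|^2 .$$
Applying (2) to $-L(w,\cdot)$ and to $L(\cdot,y^\star)$ gives
$$\tilde F(w)\le F(w)+g(z)+c^2,\qquad \min\tilde F\ge\min_{w'}\tilde L(w',y^\star)\ge\min F+g(z^\star)-c^2 .$$
Since $g(z)-g(z^\star)\le H\sqrt{2E(w)/\mu}$, subtracting yields
$$\tilde E(w)\le E(w)+2c\sqrt{E(w)}+2c^2. \tag{7}$$

To get the stated constant, let $E_j$ be the excess loss at $w$ for $L+\frac jNg$. These functions are convex combinations of $L$ and $\tilde L$. So (7) holds for $E_j,E_{j+1}$, with $c/N$ in place of $c$. For $\xi>0$, put $u_j=\sqrt{E_j+\xi^2}$. Then
$$u_{j+1}-u_j\le\frac{u_{j+1}^2-u_j^2}{2u_j}\le\frac cN+\frac{c^2}{N^2\xi}.$$
Sum over $j$, let $N\to\infty$, and then let $\xi\to0$. This gives $\sqrt{\tilde E(w)}\le\sqrt{E(w)}+c$. The other direction is symmetric. ∎

### 4.2 Private ERM under Assumption 1

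**Theorem 5** (Private ERM). *For any $\mu>0$, the mechanism defined by (6) with $k=\rho\mu n^2/(2G^2)$ is $\rho$-zCDP. With $\mu=\frac Gn\sqrt{2d/(\rho\Theta)}$, its output satisfies*
$$\mathbb E\,\Psi_{\mathcal D}(x)-\min\Psi_{\mathcal D}\le G\sqrt\Theta\cdot\frac{\sqrt{8d}}{n\sqrt\rho}.$$

*Proof.* For neighbors $\mathcal D,\mathcal D'$, the difference $f_{\mathcal D'}-f_{\mathcal D}$ is $2G/n$-Lipschitz. Lemmas 3 and 4 give
$$\sigma(\Phi_{\mathcal D},\Phi_{\mathcal D'})^2\le c^2:=\frac{2G^2}{\mu n^2}.$$
Since $kc^2=\rho$, privacy follows from Theorem 1.

For utility, note that $\Psi_{\mathcal D}-\mu\Theta_2\le\Phi_{\mathcal D}\le\Psi_{\mathcal D}+\mu\Theta_1$. As $\mathcal X$ has dimension at most $d$, Proposition 2 bounds the expected excess loss by $\mu\Theta+d/k$. Substitute the values of $k$ and $\mu$. ∎

### 4.3 Private SCO under Assumption 1

**Theorem 6** (Private SCO). *Suppose $\mathcal Y$ is a point and the records are i.i.d. Set*
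$$\mu=\frac G{\sqrt\Theta}\sqrt{\frac{2d}{\rho n^2}+\frac4n},\qquad k=\frac{\rho\mu n^2}{2G^2}.$$
*Then the mechanism is $\rho$-zCDP and*
$$\mathbb E\,\Psi_{\rm pop}(x)-\min\Psi_{\rm pop}\le G\sqrt\Theta\Big(\frac{\sqrt{8d}}{n\sqrt\rho}+\frac4{\sqrt n}\Big).$$

*Proof.* Privacy was shown in Theorem 5. For utility we use the replace-one argument of [BE02]. Obtain $\mathcal D'$ by replacing $s_1$ with an independent copy $s_1'$. Put $g=f_{\mathcal D'}-f_{\mathcal D}$ and $\phi=\Phi_{\mathcal D'}-\Phi_{\mathcal D}$.

Let $x\sim P$ and $\tilde x\sim Q$ be the outputs on $\mathcal D$ and $\mathcal D'$. Let $w,\tilde w$ be their minimizing completions in (6). By symmetry among the records, the generalization gap is
$$\mathbb E[f_{\rm pop}(w)-f_{\mathcal D}(w)]=\mathbb E[f(w;s_1')-f(w;s_1)]=n\,\mathbb Eg(w)=-n\,\mathbb Eg(\tilde w).$$

Apply (2) on the fibers of $A$ over $x$ and $\tilde x$. With $c$ as in the proof of Theorem 5, this gives
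$$g(w)\le\phi(x)+c^2,\qquad -g(\tilde w)\le-\phi(\tilde x)+c^2 .$$
Moreover, Theorem 1 with $q\downarrow1$ gives
$$\mathbb E_P\phi-\mathbb E_Q\phi=\frac{D_{\rm KL}(P\|Q)+D_{\rm KL}(Q\|P)}k\le2c^2 .$$
The gap is therefore at most $\frac n2\cdot4c^2=4G^2/(\mu n)$.

Proposition 2, with the population minimizer as comparator, gives $\mathbb Ef_{\mathcal D}(w)\le\min f_{\rm pop}+\mu\Theta+d/k$. Since $\Psi_{\rm pop}(x)\le f_{\rm pop}(w)$ and $\min\Psi_{\rm pop}=\min f_{\rm pop}$, the excess risk is at most
$$\mu\Theta+\frac{G^2}\mu\Big(\frac{2d}{\rho n^2}+\frac4n\Big).$$
Substituting $\mu$ proves the claim. ∎

### 4.4 Applications

Let $\mathcal W$ have diameter $1$ and fix $w_0\in\mathcal W$. For $1<p\le2$, the function $\|w-w_0\|_p^2/(2(p-1))$ is $1$-strongly convex in the $\ell_p$ or Schatten-$p$ norm [BCL94]. For $p=1$, using a nearby exponent gives $\Theta_1=O(\log m)$, as in [GLL+23]. On the simplex in $\ell_1^K$, negative entropy gives $\Theta_2=\log K$. Substituting these values into Theorem 5 gives the last column of Table 1.

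For $p=2$, converting to $(\epsilon,\delta)$-DP gives the rate $G\sqrt{d\log(1/\delta)}/(n\epsilon)$. In the usual parameter range, this is optimal even with no hidden variables [BST14, SU16].

## 5 A lower bound for all exponential mechanisms

*Proof of Theorem 4.* We may assume $0<\alpha\le1/24$. Define
$$\Lambda(\theta)=\frac1k\log\int e^{k\langle\theta,x\rangle}d\nu,\qquad dP_\theta\propto e^{k\langle\theta,x\rangle}d\nu .$$

**Step 1: privacy makes $\Lambda$ smooth.** Let $\|\theta\|_*\le1/2$ and $\|u\|_*=1$. Take $n-1$ losses equal to $-\frac n{n-1}\langle\theta,x\rangle$, and let the last loss be $0$ or $\mp\langle u,x\rangle$. The outputs are $P_\theta$ and $P_{\theta\pm u/n}$.

Let $Y=\frac kn\langle u,x\rangle$ with $x\sim P_\theta$, and let $Y'$ be an independent copy. Adding the two KL divergences from $P_\theta$ gives
$$2\rho\ge\log\big(\mathbb Ee^Y\,\mathbb Ee^{-Y}\big)=\log\mathbb E\cosh(Y-Y')\ge\log(1+\operatorname{Var}Y).$$
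Hence $\operatorname{Var}Y\le4\rho$, and
$$\nabla^2\Lambda(\theta)[u,u]=k\operatorname{Var}\langle u,x\rangle\le\beta:=4n^2\rho/k .$$

**Step 2: accuracy yields a regularizer.** On the dataset whose losses all equal $-\langle\theta,x\rangle$, the risk bound says
$$\langle\theta,\nabla\Lambda(\theta)\rangle\ge\|\theta\|_*-\alpha\qquad\text{for }\|\theta\|_*\le1 .$$
Fix $x\in\frac12B$. On the sphere $\|\theta\|_*=4\alpha$, the concave function $\langle\theta,x\rangle-\Lambda(\theta)$ has derivative at most $2\alpha-3\alpha<0$ in the direction $\theta$. So it attains its global maximum $\Lambda^*(x)$ at some $\theta_x$ with $\|\theta_x\|_*<4\alpha$ and $\nabla\Lambda(\theta_x)=x$. Since $\Lambda(0)=0$ and $\Lambda(\theta)\ge-\|\theta\|_*$, we have $0\le\Lambda^*(x)\le6\alpha$.

By Step 1, $\nabla\Lambda$ is $\beta$-Lipschitz on $\{\|\theta\|_*\le1/2\}$. Comparing $\theta_x$ with $\theta_{-x}$ for $\|x\|=1/2$ gives $1\le8\alpha\beta$.

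Now let $x,x'\in\frac12B$. Choose $u$ with $\|u\|_*=1$ and $\langle u,x'-x\rangle=\|x'-x\|$, and put $t=\|x'-x\|/\beta\le8\alpha$. The segment from $\theta_x$ to $\theta_x+tu$ stays within dual norm $12\alpha\le1/2$. So Step 1 gives
$$\Lambda^*(x')\ge\langle\theta_x+tu,x'\rangle-\Lambda(\theta_x+tu)\ge\Lambda^*(x)+\langle\theta_x,x'-x\rangle+\frac{\|x'-x\|^2}{2\beta}.$$
Thus $r(x)=4\beta\Lambda^*(x/2)$ is Lipschitz and $1$-strongly convex on $B$, and
$$\Theta^\star\le24\alpha\beta=96\,n^2\rho\,\alpha/k. \tag{8}$$

**Step 3: accuracy forces $k$ to be large.** For $z\in B$, let every loss equal $\|x-z\|$, and put $I(z)=\int e^{-k\|x-z\|}d\nu(x)$. By Markov's inequality, the output lies in $z+2\alpha B$ with probability at least $1/2$. Therefore
$$\nu(z+2\alpha B)\ge I(z)/2\ge e^{-k\|z\|}I(0)/2 .$$
By a volume comparison, $16\alpha B$ contains $4^d$ points at mutual distances greater than $4\alpha$. The balls of radius $2\alpha$ around them are disjoint and lie in $18\alpha B$. Summing over these balls gives
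$$I(0)\ge4^d\,e^{-34k\alpha}\,I(0)/2 .$$
Hence $34k\alpha\ge d\log2$, so $k\ge d/(50\alpha)$. Substituting into (8) gives $d\,\Theta^\star\le4800\,n^2\rho\,\alpha^2$, which proves the theorem. ∎

**Remark on specific norms.** A $1$-strongly convex function increases by at least $\frac12\|v\|^2$ from $x$ to one of $x\pm v$. Repeatedly halving the support of a uniform distribution therefore gives $\Theta^\star\ge\frac12\lfloor\log_2d\rfloor$ for $\ell_1$. Setting the coordinates to $\pm d^{-1/p}$ one at a time gives $\Theta^\star\ge\frac12d^{1-2/p}$ for $p\ge2$. Both match the regularizers of [GLL+23] up to constants.

**Remark on using two samples.** Theorem 4 concerns a single Gibbs measure, and hiding variables can circumvent it. Let $B$ be the product of $[-1,1]^m$ and the Euclidean unit ball of $\mathbb R^{m^2}$. Then $\Theta^\star\ge m/2$, so for large $n$ the lower bound has order $m^{3/2}/(n\sqrt\rho)$. Instead, use Theorem 5 with the regularizer $\frac12\|\cdot\|_2^2$ to publish the first block while hiding the second. Then fix the first block and publish the second. With budget $\rho/2$ for each step, the total excess risk is $O(m/(n\sqrt\rho))$.
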